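# Limits of Local Reduction Tests for the Prize-Collecting Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local reduction test replaces a piece of an instance, attached to the rest through $k$ vertices, in a way that is correct whatever the rest may be. This article determines when every connected piece has a replacement of size bounded in terms of $k$. For the Prize-Collecting Steiner Problem with a root outside the interior of the piece, this happens exactly for $k\le 2$. Without a root it already fails for $k=2$. There are planar instances of treewidth 3 in which no such test, applied to a piece of bounded size, saves a single vertex or edge. For every $k\ge2$, the table of boundary costs of a connected piece determines an integer $\sigma$ such that the smallest piece with the same table, up to a constant, has between $\sigma-1$ and $k(k-1)\sigma+O(k3^k)$ interior vertices. If negative profits are allowed, $O(k3^k)$ vertices and edges suffice, and $3^{k-1}-1$ may be needed.

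**keywords** Steiner Problem, Preprocessing, Mimicking Networks, Treewidth

## 1 Introduction

In the *Prize-Collecting Steiner Problem* (PCSP) one is given a graph with positive edge costs $c$ and non-negative vertex profits $p$. The goal is a tree $F$ of minimum *net cost* $\bar c(F)=c(F)-p(F)$, that is, of maximum *worth* $-\bar c(F)$. Vertices of positive profit are terminals. In the *rooted* PCSP the tree must contain a given vertex. Very large terminal profits give the Steiner Problem in Graphs (SPG).

Exact codes for these problems depend on reduction tests. Uchoa [11] carried the bottleneck distance tests of Duin and Volgenant [4], and their versions with expansion [12], over to the PCSP. Rehfeldt and Koch [10] strengthened the distances involved. Polzin and Vahdati Daneshmand [9] solve an SPG subgraph behind a small separator once for each boundary condition, and use the solutions to delete or fix edges.

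Three of the tests in [11] form a suggestive sequence. TD-1 turns a vertex of degree 1 into a profit. NTD-2 turns a non-terminal of degree 2 into an edge. NTD-3 turns a non-terminal of degree 3 into a triangle, but only under a condition on bottleneck distances. One may ask how far this can go with better gadgets. *Can an arbitrary subgraph, attached through $k$ vertices, be rewritten as a PCSP gadget whose size depends only on $k$?* Dynamic programming summarizes such a subgraph by a bounded table of numbers. The issue is whether that table can be turned back into a small graph.

Questions of this kind have been settled for other problems. Unweighted problems of finite integer index have bounded replacements [1, 3]. Minimum cuts have bounded mimicking networks [5]. Multicommodity flows do not, as Krauthgamer and Mosenzon [7] showed for six terminals. We know of no corresponding result for weighted Steiner problems with terminals inside the subgraph.

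This article answers the question for tests that are correct in every context. Tests based on global lower and upper bounds are outside its scope.

- For $k=2$, a triangle replaces every connected piece if there is a root outside its interior. Without a root, some series-parallel pieces must keep a third of their vertices (Section 3).
- For $k=3$, some arbitrarily large pieces cannot lose a single vertex or edge, even in the SPG. Size-decreasing tests on bounded pieces solve all rooted instances of treewidth 2, but cannot even start on certain planar instances of treewidth 3 (Sections 3 and 4).
- For every $k\ge2$, one number read from the table of a connected piece gives the size of its smallest equivalent, up to a factor $k^2$ and an additive term depending on $k$. The dependence on this number disappears if negative profits are allowed (Section 5).

## 2 Reduction tests as replacements

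A *piece* $H$ is a graph with costs and profits, together with a *boundary* $X\subseteq V(H)$ of $k\ge1$ vertices. Its other vertices are *interior*. A *context* $C$ is another piece with the same boundary. The instance $H\oplus C$ is obtained by identifying the two copies of $X$ and adding their profits. Parallel edges and disconnected graphs are allowed.

Replacing $H$ by $H'$ is *valid* if there is a constant $\Delta$ such that, for every $C$, the optimal net cost of $H'\oplus C$ is that of $H\oplus C$ plus $\Delta$. For the rooted PCSP this is required for every choice of the root in $C$. For the SPG, pieces and contexts carry terminals instead of profits. The tests NTD-1, NTD-2, NTD-3 and SD of [11] are valid replacements, the piece being the subgraph that the test inspects.

A *pattern* is a non-empty graph $A$ with $V(A)\subseteq X$. Its edges are called *links*, and stand for connections made by the context. A subgraph $F$ of $H$ *completes* $A$ if $F\cup A$ is connected. The *table* of $H$ is

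$$g_H(A)=\min\{\bar c(F)\mid F \text{ completes } A\}. \tag{1}$$

An optimal completion is a forest. Since boundary profits are non-negative, we always take it to contain $V(A)$. Only the components of $A$ matter, so we write, for example, $a|bz$ for a pattern with components $\{a\}$ and $\{b,z\}$. Two pieces are *equivalent* if their tables differ by a constant. Let $\mathrm{opt}(H)$ be the largest worth of a tree in $H$.

**Lemma 1**

*(a) Let $g_{H'}=g_H+\Delta$. If the root is in $X$, replacing $H$ by $H'$ adds $\Delta$ to the optimal net cost. If $\Delta=0$, the replacement is valid for the rooted PCSP.*

*(b) If a replacement is valid for the rooted or the unrooted PCSP, the two pieces are equivalent. In the unrooted case, moreover, $g_{H'}=g_H$ and $\mathrm{opt}(H')=\mathrm{opt}(H)$.*

**Proof:** (a) Let $R$ be a tree of $H\oplus C$ that meets $X$. Split it into parts $R_H$ and $R_C$, both containing $V(R)\cap X$. Let $A$ be the pattern on $V(R)\cap X$ that links the vertices connected in $R_C$. Then $R_H$ completes $A$. Substituting an optimal completion in $H'$ for $R_H$ gives a connected subgraph that contains $R_C$ and has net cost at most $\bar c(R)+\Delta$. The same argument works from $H'$ to $H$. A tree that contains the root and avoids $X$ lies in $C$ and is not affected.

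(b) Given $A$, let $C$ have vertex set $X$, profit $P$ on the vertices of $A$, and an edge of cost $\varepsilon$ for each link. Put the root, if any, in $A$. If $g_H(A)$ is finite and $P$ is large, the optimal net cost is $g_H(A)-P|V(A)|+O(\varepsilon)$. If $g_H(A)=\infty$, it is at least $-p(H)-P(|V(A)|-1)$. Letting $P\to\infty$ and $\varepsilon\to0$ gives $g_{H'}=g_H+\Delta$.

In the unrooted case, a context with an isolated interior vertex of huge profit shows that $\Delta=0$. The context with no edges and no profits then gives $\mathrm{opt}(H')=\mathrm{opt}(H)$. ∎

The same contexts cover two variants. First, an unrooted test may store the best tree of $H$ separately, as TD-1 has to do. The necessary conditions then become

$$g_{H'}=g_H,\qquad \mathrm{opt}(H')\le \mathrm{opt}(H). \tag{2}$$

Second, in the SPG one makes the vertices of $A$ terminals. This shows that a connected piece and any valid SPG replacement of it become equivalent once their terminals receive large enough profits.

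## 3 Reduction tests for two boundary vertices

A piece with boundary $\{a\}$ has the same table as the single vertex $a$ with profit $-g_H(a)$. Now let $H$ be connected with boundary $\{a,b\}$, and put

$$\alpha=-g_H(a),\qquad \beta=-g_H(b),\qquad \gamma=-g_H(ab),\qquad \kappa=-g_H(a|b).$$

Thus $\alpha$, $\beta$ and $\kappa$ are the best worths of trees containing $a$, $b$, and both. The number $\gamma$ is the best total worth of two disjoint trees, one containing $a$ and the other $b$.

**Test 1 Two-vertex separator (TS)** - *If the root is not an interior vertex of $H$, replace $H$ by a triangle on $a$, $b$ and a new vertex $t$. All three edges cost $\gamma-\kappa$, and the profits are $p(a)=\gamma-\beta$, $p(b)=\gamma-\alpha$ and $p(t)=\alpha+\beta-\kappa$.*

**Theorem 1** *Test TS is valid for the rooted PCSP. Every connected rooted instance of treewidth at most 2 can be reduced to its root by valid replacements of pieces with at most six vertices, each of which decreases $|V|+|E|$.*

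**Proof:** The definitions give $\kappa\le\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}\le\gamma\le\alpha+\beta$. Deleting an edge on the $a$–$b$ path of a tree shows that $\kappa<\gamma$. So the triangle has positive costs and non-negative profits.

In the triangle, attaching $t$ gains $\alpha+\beta-\gamma\ge0$. The best pair of disjoint trees therefore has worth $p(a)+p(b)+\alpha+\beta-\gamma=\gamma$. Joining $a$ and $b$ takes one more edge and leaves worth $\kappa$. The best tree containing $a$ but not $b$ has worth $\alpha\ge\kappa$, and symmetrically for $b$. The tables are equal, and Lemma 1(a) applies.

For the second claim, first keep only the cheapest of any parallel edges. Maintain a simple connected *skeleton* of treewidth at most 2 that contains the root. Each skeleton edge stands for a connected piece with at most one interior vertex. Initially the skeleton is the instance. As long as it has at least two vertices, it has two vertices of degree at most 2, so one of them, $u$, is not the root.

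If $u$ has one neighbor, replace $u$ and the piece of its edge by a profit on that neighbor. If $u$ has neighbors $a$ and $b$, unite the pieces of $(a,u)$, $(u,b)$ and, if present, $(a,b)$. The union has at most six vertices. If it has more than three, apply TS, which removes vertices and does not increase the number of edges. The resulting piece becomes the skeleton edge $(a,b)$. In both cases the new skeleton is a proper minor of the old one. ∎

This elimination order is the one used by Wald and Colbourn [13], who keep tables on the edges. Test TS keeps an ordinary instance at every step.

Without a root, the vertex $t$ alone might be worth more than the true optimum. The next theorem shows that no bounded gadget avoids this defect. Let $H_h$ consist of two complete binary trees of depth $h\ge1$, with roots $a$ and $b$, whose corresponding leaves are identified. Edges cost 1, leaves have profit 2, and the other vertices have profit 0. This piece is series-parallel and has $3\cdot2^h-2$ vertices.

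**Theorem 2** *Every piece $H'$ satisfying (2) for $H=H_h$ has at least $2^h$ vertices. In particular, this holds for every valid replacement of $H_h$ in the unrooted PCSP.*

**Proof:** We first show that $H_h$ has

$$\mathrm{opt}(H_h)=\alpha=\beta=\gamma=2,\qquad \kappa\le 2-h. \tag{3}$$

Fold the two binary trees onto one. Consider a tree of $H_h$ with $m$ terminals and $n$ non-terminals. Its worth is $m-n+1$. Its image is connected and contains $m$ leaves, hence at least $m-1$ internal nodes. So $n\ge m-1$ and the worth is at most 2. Each of the two binary trees attains 2.

Two disjoint trees containing $a$ and $b$ also have a connected image, in which the root is covered twice. Then $n\ge m$, and their total worth is $m-n+2\le2$. Finally, by induction on $h$, a simple $a$–$b$ path consists of a root-to-leaf path and its mirror image. A tree containing $a$ and $b$ thus covers $h$ internal nodes twice, so $n\ge m-1+h$. This proves (3).

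In $H'$, let $T_a$ and $T_b$ be best trees containing $a$ and $b$, respectively. Both have worth 2. They intersect, since $\gamma<4$. Root $T_b$ at $b$. A *contact* is a vertex of $T_b$ that lies in $T_a$ and has no proper ancestor in $T_a$. Let $f(v)\le2$ be the worth of the subtree of $T_b$ at $v$, and let $\ell(v)$ be the number of contacts in that subtree.

*Claim.* If $\ell(v)\ge1$, then $T_a$ can be extended to a tree containing $v$, using only the subtree at $v$, with a change in worth of at least $f(v)-2-\log_2\ell(v)$.

For a contact, the empty extension suffices. Otherwise $v\notin T_a$. Let $v_1,\dots,v_j$ be the children of $v$ whose subtrees meet $T_a$. Put $x_i=f(v_i)-c(v,v_i)$ and $x=\sum_i x_i$. Since $T_b$ is optimal, every child of $v$ contributes a non-negative amount to $f(v)$. Hence $0\le x\le f(v)\le2$.

Take the extension for $v_i$ given by induction. Add $v$, the edge $(v,v_i)$, and the child subtrees of $v$ that avoid $T_a$. The total change in worth is at least

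$$f(v_i)-2-\log_2\ell(v_i)-c(v,v_i)+f(v)-x \;=\; f(v)-2-\log_2\!\big(2^{x-x_i}\ell(v_i)\big).$$

It remains to find an $i$ with $2^{x-x_i}\ell(v_i)\le\ell(v)$. Suppose there is none. Summing $\ell(v_i)/\ell(v)>2^{x_i-x}$ over $i$ and using convexity gives

$$1>\sum_i2^{x_i-x}\ge j\,2^{x/j-x}\ge j\,4^{1/j-1}.$$

The last expression equals 1 for $j=1,2$ and exceeds 1 for $j\ge3$. This contradiction proves the claim.

For $v=b$ the claim yields $\kappa\ge2-\log_2\ell(b)$. By (3), $\ell(b)\ge2^h$. ∎

## 4 Reduction tests for three boundary vertices

The *fan* $\Phi_N$, for $N\ge1$, has boundary $\{a,b,z\}$. It contains a *rim* path $a,x_1,\dots,x_N,b$ with unit costs. For each $i$ there is a terminal $t_i$, joined to $x_i$ and to $z$ by edges of cost $M\ge N+2$. Terminal profits are at least $2M$, and all other profits are 0. The fan has $2N$ interior vertices and $3N+1$ edges.

When $z$ is outside the solution, the rim vertices are needed to serve the terminals, so joining $a$ to $b$ costs only one more edge. When $z$ is in the solution, the same connection costs the whole rim. The context can thus observe both the bottleneck of the rim and its length.

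**Theorem 3** *Every piece equivalent to $\Phi_N$ has at least $2N$ interior vertices and at least $3N+1$ edges.*

**Proof:** Every terminal is at distance less than $2M$ from every boundary vertex, so optimal completions in $\Phi_N$ contain all terminals. Shift the table so that the star joining them to $z$ has value 0. A completion in which some terminal has degree 2 has value at least $M$. In any other completion, $z$ is not connected to the rim. It follows that

$$g(abz)=0,\qquad g(ab)=N,\qquad g(a|b)=g(a|bz)=N+1,\qquad g(a|b|z)>N+1. \tag{4}$$

Take an equivalent piece, and shift its table so that (4) holds. Let $R$ be an optimal completion of $a|b$. It is a tree containing $a$ and $b$. It avoids $z$, since otherwise it would complete $a|b|z$. Let $S$ be an optimal completion of $abz$. It consists of three trees $S_a$, $S_b$ and $S_z$, one for each boundary vertex.

We adapt the exchange argument behind the SD test in [11]. On the $a$–$b$ path of $R$, let $Q$ be the subpath from the last vertex of $S_a$ to the next vertex of $S$. The *branch* of an inner vertex $y$ of $Q$ is the component of $y$ in $R$ after the edges of the $a$–$b$ path are deleted. Call $y$ *loaded* if its branch meets $S$. Suppose there are $j$ loaded vertices. They cut $Q$ into $j+1$ segments. The *price* of a segment is the cost of its edges plus the net costs of the branches of its inner vertices.

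Removing the edges and branches of one segment from $R$ leaves a completion of $ab$. By (4), every price is at most 1. Now add to $S$ the path $Q$ and the branches of its unloaded inner vertices. This joins $S_a$ to $S_b$ or to $S_z$, so it completes $a|bz$. The net cost grows by at most the sum of the prices. Hence $N+1\le j+1$.

The $j\ge N$ loaded vertices lie outside $S$, so they are interior. Their branches are disjoint and contain no boundary vertex, and each contains a vertex of $S$. This gives $N$ further interior vertices.

The path $Q$ has at least $N+1$ edges, and each loaded vertex is incident to an edge of its branch. All these $2N+1$ edges have an end outside $S$. The forest $S$ has one edge for each of its interior vertices, which gives at least $N$ more. ∎

The *wheel* $W_N$, for $N\ge3$, is built in the same way from a rim cycle $x_1,\dots,x_N$, with $M\ge N$. It has $2N+1$ vertices, is planar, and has treewidth 3.

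**Corollary 1** *In the SPG, the PCSP and the rooted PCSP, no valid replacement of a piece of $W_N$ with fewer than $N/2$ vertices decreases the number of vertices or the number of edges.*

**Proof:** Such a piece avoids $x_i$ and $t_i$ for two consecutive indices, say $N-1$ and $N$. So it lies in a fan $\Phi_{N-2}$ with boundary $\{x_N,x_{N-1},z\}$, and $z$ is not one of its interior vertices. A valid replacement of the piece is then a valid replacement of that fan. By Section 2 the result is equivalent to the fan, and Theorem 3 applies. ∎

## 5 Computing Small Equivalent Pieces

The fan resists compression because a connection is cheap in one situation and expensive in another. We now show that, for fixed $k$, this is the only obstacle to finding a small equivalent piece.

Let $H$ be connected, with $k\ge2$ and table $g$. For a link $e=xy$, let $A+e$ be the pattern $A$ with $e$ and its ends added. Define

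$$D(e)=\max_A\,\{g(A)-g(A+e)\}. \tag{5}$$

This is the most that a free $x$–$y$ connection can ever save. It is positive, since $g(x|y)>g(xy)$. It is at most the cost of any $x$–$y$ path in $H$, since adding that path to a completion of $A+e$ completes $A$. For a set $J$ of links, $D(J)$ denotes the sum of their values.

For a pattern $K$ that is a forest and an integer $q\ge1$, let

$$w_q(K)=\max\{\,g(A)+D(J)/q \;\mid\; J\subseteq E(K),\ A \text{ a pattern},\ (K-J)\cup A \text{ connected}\,\}, \tag{6}$$

where $K-J$ keeps all vertices of $K$. Taking $J=\emptyset$ shows that $w_q(K)\ge g(A)$ whenever $K\cup A$ is connected. The *stretch* $\sigma$ of $H$ is the least $q$ such that

$$g(A)=\min\{\,w_q(K)\mid K\cup A\text{ connected}\,\}\quad\text{for every pattern }A. \tag{7}$$

Equivalent pieces have the same stretch. Informally, it is the ratio of standard to bottleneck distances, as seen from outside the piece. The strategy of bounding size from below by a scale-free ratio was used for flows in [7]. Here the ratio also gives an upper bound.

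**Theorem 4** *Let $H$ be a connected piece with $k\ge2$ boundary vertices. Its stretch $\sigma$ is finite, and every equivalent piece has at least $\sigma-1$ interior vertices. Some equivalent piece has at most $k(k-1)\sigma+O(k3^k)$ interior vertices and $O(k^2\sigma+k3^k)$ edges.*

The upper bound rests on the following construction. Its clause terminals come from the folklore reduction of satisfiability to the SPG.

**Lemma 2** *Let $g$ be a real function on patterns, $D$ a positive function on links, and $q\ge1$ an integer. Let $K_1,\dots,K_m$ be forest patterns with real weights $w_1,\dots,w_m$. Suppose that, for every pattern $A$:*

*(i) $g(A)=\min\{w_i\mid K_i\cup A\text{ connected}\}$;*

*(ii) $g(A)\le g(A+e)+D(e)$ for every link $e$;*

*(iii) $g(A)\le w_i-D(J)/q$ whenever $J\subseteq E(K_i)$ and $(K_i-J)\cup A$ is connected.*

*Then $g$ is, up to a constant, the table of a connected piece with $k(k-1)q+O(km+k^2)$ interior vertices and $O(k^2q+km+k^3)$ edges.*

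**Proof:** Put $u_i=w_i-(1+1/q)D(E(K_i))+U$, where the constant $U$ makes every $u_i$ non-negative. Let $n=m+\binom k2$. Choose $M>U+\max_i w_i$ and $M'>(n+1)M$. The piece has three parts.

*Rails.* For each of the $\binom k2$ links $e=xy$, there is an $x$–$y$ path with $q$ interior vertices. Each of its $q+1$ edges costs $D(e)/q$.

*Switches.* There are $n$ pairs of vertices: $s_i,\bar s_i$ for each $i$, and $y_e,\bar y_e$ for each link $e$. Each of these vertices is joined to every boundary vertex. These edges cost $M$, except those at $s_i$, which cost $M+u_i$.

*Clauses.* For each of the following sets, a new terminal is joined to all its members by edges of cost $M'$:

- each switch pair, and the set $\{s_1,\dots,s_m\}$;
- $\{\bar s_i,x\}$ for $x\in V(K_i)$, and $\{\bar s_i,y_e\}$ for $e\in E(K_i)$;
- $\{\bar y_e,v\}$ for each interior vertex $v$ of the rail of $e$.

Only these terminals have profits, chosen so large that every optimal completion contains them all. It is therefore enough to compare costs. Let $\tau$ be the number of clauses, and put $C_0=\tau M'+nM+U$. We show that the optimal cost for the pattern $A$ is $C_0+g(A)$.

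Suppose that $K_i\cup A$ is connected. Take $V(K_i)$ and the rails of the links of $K_i$. Attach to a vertex of $K_i$ the switch vertices $s_i$, all $\bar s_j$ with $j\ne i$, all $y_e$ with $e\in E(K_i)$, and all $\bar y_e$ with $e\notin E(K_i)$. Every clause now has a member present, to which we attach its terminal. This completes $A$ at cost $C_0+w_i$. By (i), the optimal cost is at most $C_0+g(A)$.

Conversely, let $F$ be an optimal completion of $A$. By the bound just proved,

$$c(F)<\tau M'+(n+1)M<(\tau+1)M'.$$

So every terminal is a leaf of $F$. Deleting the terminals leaves a completion $F_1$ that contains a member of each clause. It contains a vertex from each of the $n$ pairs, each such vertex needs an edge to $X$, and the cost bound allows at most $n$ of these edges. Hence $F_1$ contains exactly one vertex of each pair, and that vertex is a leaf. Deleting these leaves gives a completion $F_2$ that lies in the rails.

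Some $s_i$ belongs to $F_1$, so $\bar s_i$ does not. The clauses then force $V(K_i)$ into $F_2$. For $e\in E(K_i)$ they force $y_e$ into $F_1$, hence $\bar y_e$ out, and hence all interior vertices of the rail of $e$ into $F_2$. Such a rail misses at most one edge, for otherwise a part of it would be cut off.

Let $J$ be the set of links of $K_i$ whose rail misses an edge. Let $L$ be the set of links outside $K_i$ whose rail lies entirely in $F_2$. Then

$$c(F)\ge C_0+w_i-D(J)/q+D(L).$$

A path between boundary vertices in $F_2\cup A$ uses only whole rails and links of $A$. So $(K_i-J)\cup(A+L)$ is connected. Applying (ii) repeatedly, and then (iii), gives

$$g(A)\le g(A+L)+D(L)\le w_i-D(J)/q+D(L).$$

Therefore $c(F)\ge C_0+g(A)$.

The rails and their clauses account for $k(k-1)q$ interior vertices. There are $2n$ switch vertices and at most $n+1+(2k-1)m$ other clauses. All clauses but one have two members, and the size bounds follow. ∎

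**Proof of Theorem 4:** *Lower bound.* Take any equivalent piece, for instance $H$ itself, and let $\mu$ be its number of interior vertices. We may assume that $g$ is its table. We verify (7) for $q=\mu+1$.

Fix a pattern $A$ and an optimal completion $F$. Let $F_0$ be a cheapest spanning subforest of $F$ in which each component contains exactly one boundary vertex. Contracting these components turns $F$ into a forest pattern $K$, and $K\cup A$ is connected. Each link $e=xy$ of $K$ comes from an edge $\hat e$ of $F$ outside $F_0$.

The $x$–$y$ path of $F$ consists of $\hat e$ and edges of $F_0$. Its inner vertices are interior, so it has at most $\mu+1$ edges. Exchanging any of its other edges for $\hat e$ gives another candidate for $F_0$. Hence $\hat e$ is a most expensive edge of the path, and $D(e)\le(\mu+1)c(\hat e)$.

Suppose that $(K-J)\cup A'$ is connected. Deleting the edges $\hat e$, $e\in J$, from $F$ leaves a completion of $A'$. Thus $g(A')\le g(A)-D(J)/(\mu+1)$. This shows that $w_{\mu+1}(K)\le g(A)$. So (7) holds and $\sigma\le\mu+1$.

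*Upper bound.* Take $q=\sigma$ and all forest patterns $K$, with weights $w_\sigma(K)$. Conditions (i), (ii) and (iii) follow from (7), (5) and (6).

To keep fewer patterns, we use a result of Bodlaender, Cygan, Kratsch and Nederlof [2, Theorem 3.7]. Say that two partitions of a set $Z$ *fit* if their finest common coarsening has one block. The result is that every family of weighted partitions of $Z$ has a subfamily of at most $2^{|Z|}$ members that preserves, for each partition $\pi$, the least weight of a member fitting $\pi$. It is stated for integer weights, but only their order matters.

Let $K$ have vertex set $Z$. Then $K\cup A$ is connected if and only if every component of $A$ meets $Z$ and the partitions of $Z$ induced by $K$ and by $A$ fit. Here vertices of $Z$ outside $A$ are singletons of the latter partition. Applying the cited result for each $Z$ preserves (i) and leaves $m\le\sum_{Z\subseteq X}2^{|Z|}=3^k$ patterns. Lemma 2 finishes the proof. ∎

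The proof also characterizes the possible tables. For $k\ge2$, a real function on patterns is the table of a connected piece, up to a constant, if and only if (5) is positive on every link and (7) holds for some $q$. By Lemma 1(a), it gives the following test as well.

**Test 2 Table replacement (TR)** - *Let $H$ be a connected piece with $k\ge2$ boundary vertices, one of which is the root. Compute its table and stretch, and build the piece of Theorem 4. If that piece is smaller, substitute it for $H$ and record the constant by which the tables differ.*

Filling the table amounts to solving one PCSP on the piece for each pattern. For fixed $k$, the remaining work is $O(\sigma)$ arithmetic operations.

The rails are long only because they imitate a vertex that costs something to visit. So consider pieces whose interior vertices may have negative profits. Tables and equivalence are defined as before, and the proof of Lemma 1(a) is unchanged.

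**Theorem 5** *Let $k\ge2$. Every connected piece with non-negative profits is equivalent to a piece with $O(k3^k)$ vertices and edges in which at most $\binom k2$ interior vertices have negative profit. For some such piece, every equivalent piece has $|V|+|E|\ge3^{k-1}-1$, even if negative profits are allowed.*

**Proof:** In Lemma 2, let the rail of $e$ have a single interior vertex, of profit $-(1-1/q)D(e)$, and two edges of cost $D(e)/q$. Count the negative profit as a cost. The proof of the lemma uses only three facts about the cost of a rail:

- the whole rail costs $(1+1/q)D(e)$;
- with all its vertices and one edge missing, it costs $D(e)$;
- no part of it has negative cost.

All three still hold, and the size no longer depends on $q$. The proof of Theorem 4 now gives the first claim.

The second claim is a dimension count, of the kind used for cuts in [6, 8]. Fix $r\in X$. For $\lambda\in\{0,1,2\}^{X\setminus\{r\}}$, let $K_\lambda$ be the pattern that contains $r$ and in which $x$ is isolated if $\lambda_x=0$, absent if $\lambda_x=1$, and linked to $r$ if $\lambda_x=2$. Put $A_\lambda=K_{2-\lambda}$. Then $K_{\lambda'}\cup A_\lambda$ is connected if and only if $\lambda'\ge\lambda$ in every coordinate.

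Choose any numbers $\eta_\lambda\in[0,1)$, give $K_\lambda$ the weight $w_\lambda=\sum_x\lambda_x+\eta_\lambda$, and define $g$ by (i). Since $K_{(2,\dots,2)}$ is a spanning star, $g$ is finite, with values in $[0,2k)$. Moreover $g(A_\lambda)=w_\lambda$.

Take $D\equiv2k$ and $q=2k$. Condition (ii) is clear. If $J\neq\emptyset$, then $K_\lambda-J$ is a pattern $K_{\lambda'}$ with $w_{\lambda'}\le w_\lambda-2|J|+1\le w_\lambda-|J|$. This gives (iii). By Lemma 2, every vector $(w_\lambda)$ in a cube of dimension $3^{k-1}$ is realized, up to a constant, by a connected piece with non-negative profits.

Now fix a graph with $|V|+|E|<3^{k-1}-1$ and one completion of each $A_\lambda$ in it. The net costs of these completions, shifted by a common constant, are linear in $|V|+|E|+1$ parameters. So they range over a proper subspace of $\mathbb R^{3^{k-1}}$. There are finitely many choices of graph and completions, and finitely many proper subspaces cannot contain all rational points of the cube. ∎

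Two questions remain open. Theorem 2 concerns pieces, and does not decide whether tests of bounded size can solve every unrooted instance of treewidth 2. Corollary 1 excludes any first step that shrinks the wheel, but not sequences of local replacements that begin by keeping or increasing its size.
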